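\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Res}{Res}

\begin{document}
\begin{frontmatter}

\title{Sharp Iteration Exponents for Forecasting with Distributed Koopman
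Learning of Norm-Preserving Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how long the proportional--integral consensus algorithm
of Azarbahram, Liu and Incremona must run before its Koopman estimates can
forecast. The agents start from zero and jointly hold $N$ consecutive
transitions of a unit-norm lifted trajectory, generated by an orthogonal matrix
with at most $N$ active modes. The exact least-squares model then forecasts
without error. On every connected graph, and with the best constant gains, the
worst-case number of iterations after which the error on the next transition
stays below a fixed $\eps\in(0,1)$ is
$\exp(\sqrt{8N\log(1/\eps)}+O(\log N))$. For the next $h\le N$ transitions it is
$\exp((2+o(1))N\arcosh(1+2h/N))$ as $h\to\infty$. The upper bounds require no
condition number and no frequency separation. We also find the order of the
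exponent, up to $O(\log N)$, under at most twofold oversampling. For long
horizons, bounded data-independent acceleration can halve the exponent and can
do no more.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The Koopman operator describes a nonlinear system through the linear evolution
of its observables \citep{Koopman}. Extended dynamic mode decomposition turns
this description into a least-squares problem for a matrix that advances lifted
snapshots by one step \citep{Williams}. That matrix is usually learned in order
to predict. Recent work bounds the forecast error caused by the choice of
observables \citep{Conradie} and the statistical error of learning from one
trajectory \citep{Kachaiev}.

A third error appears when the snapshots are held by different agents, because
the least-squares problem is then typically solved by iteration. \citet{Source}
consider agents that observe one trajectory in consecutive time windows. They
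use a proportional--integral (PI) consensus law, of the type studied by
\citet{WangElia}, and prove exponential convergence to a least-squares solution.
They then forecast reserved snapshots with the computed matrices and propose
using intermediate iterates in real time. Their rate depends on the spectrum of
a data-dependent matrix and can be arbitrarily slow. The optimal complexity
bounds for distributed optimization \citep{Scaman} and for linear equations
\citep{Nemirovsky} likewise involve a condition number or a regularity assumption
on the solution. They do not say how many iterations a forecast requires.

This question is connected to the extrapolation of exponential sums. Exact
extrapolation of $N$ frequencies from $N$ samples can require coefficients that
are exponential in $N$, even for one step \citep{Turan}. Recovering poorly
separated frequencies is also exponentially unstable \citep{Moitra}. Without
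separation, \citet{ChenPrice} and \citet{Ostrovskii} construct exact causal
filters, whose coefficient bounds are small for windows at least quadratic in
the number of frequencies. \citet{Zhang} proves a Chebyshev-type growth bound in
terms of the energy of the signal on a whole interval, rather than at sample
points. \citet{DemanetTownsend} obtain optimal extrapolation rates for bounded
analytic functions. The closest precursor of our one-step upper bound is the
estimate of \citet{Cybenko} for the inverse of a Toeplitz matrix in terms of
reflection coefficients.

Our work concerns windows whose length is comparable to the number of modes,
and forecasts that need only be approximate. We assume that the lifted dynamics
are exactly linear and norm preserving, with at most $N$ modes. The whole
forecast error is then due to stopping the iteration. To our knowledge, matching
bounds were not known in this regime, either for the algorithm or for the
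underlying extrapolation problem. For a fixed accuracy, zero initial estimates
and horizons $h\le N$, the contributions are the following.
\begin{itemize}
\item We determine the worst-case iteration count of the PI law, with the
leading constant of its logarithm, for $h=1$ and for $h\to\infty$. It is
$\exp(\Theta(\sqrt N))$ for one step and $(17+12\sqrt2)^{N+o(N)}$ for $h=N$. One
explicit tuning attains the upper bounds. The lower bounds hold for every graph
and every admissible constant tuning, even one chosen with full knowledge of
the data.
\item We quantify the value of additional snapshots. With $N-s$ modes and
$s\le N/2$, the logarithm of the iteration count has order $Nh/(s+\sqrt{Nh})$, up
to an additive $O(\log N)$.
\item We show how much other methods can gain as $h\to\infty$. The best bounded
method with data-independent coefficients needs the square root of the PI count,
to leading exponential order. The reciprocal of that square root is the largest
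snapshot error that any forecasting rule can tolerate, for accuracies below
$1/2$.
\end{itemize}

Section~\ref{sec:prelim} states the problem and Section~\ref{sec:main} gives the
theorems. Section~\ref{sec:ex} evaluates an explicit example, and
Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\paragraph*{Notations and graph definition}
The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and
$\|\cdot\|_F$ the Frobenius norm. The unit circle is $\T$, and $\int_\T$ is the
mean over $\T$. The Chebyshev polynomials of the first and second kind are
$\mathsf T_m$ and $\mathsf U_m$. The letters $c,C$ denote positive constants that
may change between occurrences. These constants, and those implicit in
$O(\cdot)$, $o(\cdot)$ and $\asymp$, depend at most on the accuracy $\eps$.

The $p\ge2$ agents communicate over a connected undirected graph with neighbor
sets $\mathcal N(i)$ and Laplacian $L$. The nonzero eigenvalues of $L$ lie in
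$[4/p^2,\,p]$ \citep{Fiedler}. We write $\bL=L\otimes I_n$,
$J=1_{p\times1}\otimes I_n$ and $\Pi=I-JJ^\top/p$.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

Let $x_{k+1}=f(x_k)$, and let $z_k=\Psi(x_k)\in\R^n$ be the lifted trajectory.
The data matrices are
\[
X=[z_0,\dots,z_{N-1}]=[X_1,\dots,X_p],\qquad
Y=[z_1,\dots,z_N]=[Y_1,\dots,Y_p].
\]
Agent $i$ holds the nonempty window $(X_i,Y_i)$, so $p\le N$. To minimize
$\|Y-KX\|_F$, \citet{Source} use the update law
\begin{equation}\label{eq:PI}
\begin{aligned}
K_i^+&=K_i-\alpha\Big((K_iX_i-Y_i)X_i^\top
 +k_P\sum_{j\in\mathcal N(i)}(K_i-K_j)+k_IR_i\Big),\\
R_i^+&=R_i+\alpha\sum_{j\in\mathcal N(i)}(K_i-K_j).
\end{aligned}
\end{equation}
Throughout, $K_i(0)=R_i(0)=0$ and $K_{\rm ave}=\frac1p\sum_iK_i$. Put
\[
\bH=\diag(X_1X_1^\top,\dots,X_pX_p^\top),\qquad
\bM=\begin{bmatrix}-\bH-k_P\bL&\bL\\-k_II&0\end{bmatrix}.
\]
A tuning $\alpha,k_P,k_I>0$ is \emph{admissible} if $|1+\alpha\lambda|<1$ for
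every nonzero eigenvalue $\lambda$ of $\bM$. This is the condition
$\alpha<\alpha_{\max}$ under which \citet[Theorem~1]{Source} prove convergence.

For $d\le\min\{n,N\}$, let $\cC_d$ be the class of trajectories such that
\[
z_{k+1}=Uz_k,\qquad U^\top U=I,\qquad\|z_0\|=1,\qquad
\dim\operatorname{span}\{z_k:k\ge0\}\le d.
\]
An orthogonal $U$ arises, for instance, when $f$ preserves a probability measure
and the observables form an orthonormal basis of a Koopman-invariant subspace.
Since $d\le N$, the columns of $X$ span the whole trajectory. Every least-squares
solution therefore predicts all future snapshots exactly.

The error of a matrix $K$ on the $h$ transitions that follow the data is
\[
\cE_h(K)=\max_{N\le k<N+h}\|Kz_k-z_{k+1}\|.
\]
Note that $\cE_h(0)=1$. Fix $\eps\in(0,1)$. The \emph{settling time} of a run is
the least integer $T\ge1$ such that $\cE_h(K_i(t))\le\eps$ for all $i$ and all
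$t\ge T$. We study
\begin{equation}\label{eq:T}
T_\eps(N,d,h)=\sup_{\text{trajectories in }\cC_d}\ \
\inf_{\text{admissible tunings}}\ \text{settling time}.
\end{equation}
Thus the tuning may depend on the trajectory. The graph, the windows and the
dimension $n\ge d$ are arbitrary but fixed, and all our estimates are uniform in
them.

\section{Main Results}\label{sec:main}

The upper bounds for \eqref{eq:PI} use the data-independent tuning
\begin{equation}\label{eq:tuning}
k_P=Np^2,\qquad k_I=N^2p^2,\qquad\alpha=\frac1{10Np^3}.
\end{equation}
The scale that governs long horizons is
\[
\Lambda(N,h)=\exp\big(N\arcosh(1+2h/N)\big).
\]
Its logarithm is asymptotic to $2\sqrt{Nh}$ when $h=o(N)$, and
$\Lambda(N,N)=(3+2\sqrt2)^N$.

\begin{thm}\label{thm:main}
Fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] As $N\to\infty$,
\[
\log T_\eps(N,N,1)=\sqrt{8N\log(1/\eps)}+O(\log N).
\]
\item[(ii)] As $h\to\infty$, uniformly in $N\ge h$,
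\[
T_\eps(N,N,h)=\Lambda(N,h)^{2+o(1)}.
\]
\end{enumerate}
In both cases the tuning \eqref{eq:tuning} attains the upper bound.
\end{thm}

The following observations explain the result.
\begin{itemize}
\item If a future snapshot is close to $Xc$, then the algorithm learns to advance
it in about $\|c\|^2$ iterations, however ill-conditioned $X$ is.
\item If a direction $v$ is prominent in a future snapshot, then about
$\|X^\top v\|^{-2}$ iterations are necessary. The consensus terms are passive and
cannot shorten this time.
\item For sequential observations, both quantities are governed by an extremal
problem for polynomials without zeros in the unit disk, and the two bounds meet.
\end{itemize}

The next theorem allows more snapshots than modes and covers every $h\le N$.

\begin{thm}\label{thm:surplus}
Fix $\eps\in(0,1)$. For all sufficiently large $N$ and all integers
$1\le h\le N$ and $0\le s\le N/2$,
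\[
c\,\frac{Nh}{s+\sqrt{Nh}}-C\log N\le\log T_\eps(N,N-s,h)
\le C\,\frac{Nh}{s+\sqrt{Nh}}+C\log N.
\]
The tuning \eqref{eq:tuning} attains the upper bound.
\end{thm}

Hence the first $\sqrt{Nh}$ surplus snapshots do not change the order of the
exponent. In the stated range, the iteration count is polynomial in $N$ exactly
when $s$ is at least of order $Nh/\log N$.

The experiments of \citet{Source} apply the learned matrix repeatedly. The
corresponding error is $\cF_h(K)=\max_{1\le j\le h}\|K^jz_N-z_{N+j}\|$, and
$\cF_1=\cE_1$.

\begin{cor}\label{cor:rollout}
Let $\eps<1/3$. Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:surplus} remain
true if the settling time is defined by the two conditions
$\cF_h(K_i(t))\le\eps$ and $\|K_i(t)\|\le2$.
\end{cor}

We finally consider other methods. A \emph{bounded method of order $t$} returns
$K=Y\cP(X)$, where $\cP$ is a fixed $N\times n$ matrix of real polynomials of
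degree at most $2t-1$ in the entries of $X$, and $\|X\cP(X)\|\le2$ for every
matrix $X$ with $\|X\|\le2\sqrt N$. The polynomial form covers $t$ rounds of any
scheme that starts from zero and combines local gradients and stored or received
states with data-independent coefficients. Momentum and predetermined gain
schedules are examples. The norm condition says that on data $Y=UX$ of this size,
the output is at most twice as large as $U$.

\begin{thm}\label{thm:other}
Fix $\eps\in(0,1)$ and let $h\to\infty$, with $N\ge h$.
\begin{enumerate}
\item[(i)] The least order of a bounded method that achieves $\cE_h(K)\le\eps$ on
all of $\cC_N$ is $\Lambda(N,h)^{1+o(1)}$.
\item[(ii)] Let $\eps<1/2$, and suppose that each of $z_0,\dots,z_N$ is known up
to an arbitrary error of norm at most $\nu$. The supremum of the $\nu$ for which
some rule predicts each of $z_{N+1},\dots,z_{N+h}$ within $\eps$, on all of
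$\cC_N$, is $\Lambda(N,h)^{-1+o(1)}$.
\end{enumerate}
\end{thm}

The iteration lower bounds do not apply to conjugate gradients or direct solvers,
which terminate after polynomially many steps in exact arithmetic. Part~(ii) does
apply to them. In the worst case they need snapshots with about
$\log_2\Lambda(N,h)$ correct bits.

\section{Illustrative results}\label{sec:ex}

The one-step lower bound is explicit. Choose $\eps_1\in(\eps,1)$, put
$\gamma=\eps_1^{-1/N}$, and let $U$ have the eigenvalues
\[
\exp\Big(2\ii\arcsin\Big(\frac1\gamma\cos\frac{j\pi}{N+1}\Big)\Big),
\qquad j=1,\dots,N.
\]
This is a rotation of a torus, observed through sines and cosines. Its
frequencies spread around the circle and leave a gap of length of order
$N^{-1/2}$ at $-1$. With the amplitudes given in Lemma~\ref{lem:hard}(a), every
admissible tuning on every connected graph has settling time at least
\begin{equation}\label{eq:explicit}
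\frac{(\eps_1-\eps-\Lambda_1^{-1})^3}{120N}\,\Lambda_1^2,\qquad
\Lambda_1=\exp\sqrt{2N\log(1/\eps_1)}.
\end{equation}
Table~\ref{tab} evaluates this bound. Its entries come from the formula, and no
simulation is involved.

\begin{table}[!ht]
\centering
\caption{The bound \eqref{eq:explicit} with $\eps_1=1.5\,\eps$, rounded down.}
\label{tab}
\begin{tabular}{c|ccc}
\hline
\textbf{Accuracy}&$N=100$&$N=200$&$N=400$\\
\hline
$\eps=10^{-1}$&$10^{8}$&$10^{15}$&$10^{25}$\\
$\eps=10^{-2}$&$10^{14}$&$10^{24}$&$10^{38}$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Under the tuning \eqref{eq:tuning}, Lemma~\ref{lem:upper} bounds the training
residual and the consensus error by $18\sqrt Np^2/\sqrt t$ on all of $\cC_N$. In
the example, both are therefore small long before the forecast settles. These are
worst-case statements, and they do not conflict with the simulation of
\citet{Source}.
\end{remark}

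\begin{remark}
The quantity \eqref{eq:T} is finite because the test snapshots continue the
observed trajectory. There is no uniform bound for an arbitrary unit vector in
the range of $X$. To see this, take a planar rotation whose angle tends to zero,
and apply Lemma~\ref{lem:lower} with $v=z$ perpendicular to $z_0$.
\end{remark}

\section{Conclusion}\label{sec:concl}

For norm-preserving lifted dynamics with at most $N$ modes, the PI law started
from zero learns to forecast $h\le N$ steps, to fixed accuracy, in
$\exp(\Theta(\sqrt{Nh}))$ iterations in the worst case. The leading constant was
found for one step and for long horizons. It does not depend on the graph and
cannot be reduced by a choice of constant gains. The leading constant under
oversampling, and the extension to observables that do not span an invariant
subspace, remain open.

\appendix
\section{}

The proofs rely on seven lemmas. The first two concern the update law, the next
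two construct predictors, and the last three construct hard trajectories.

For a trajectory in $\cC_d$, put $E_i=I-K_i^\top U$ and
$\bar E=\frac1p\sum_iE_i$, so that $U-K_i=UE_i^\top$. Given $v\in\R^n$, stack the
vectors $E_iv$ into $\be$ and the vectors $-R_i^\top Uv$ into $\br$. Since
$Y_i=UX_i$, the law \eqref{eq:PI} becomes
\begin{equation}\label{eq:err}
\be^+=\be-\alpha(\bH\be+k_P\bL\be+k_I\br),\qquad\br^+=\br+\alpha\bL\be,
\end{equation}
with $\be(0)=Jv$ and $\br(0)=0$. The transition matrix is $I+\alpha\bM^\top$. For
an admissible tuning its powers grow at most polynomially. Hence
$\hat\be(w)=\sum_{t\ge0}\be(t)(1+w)^{-t-1}$ converges for $\re w>0$, and
\begin{equation}\label{eq:Z}
Z(w)\hat\be(w)=Jv,\qquad Z(w)=wI+\alpha\bH+(\alpha k_P+\alpha^2k_I/w)\bL.
\end{equation}
For every complex vector $q$ and $\re w>0$,
\begin{equation}\label{eq:passive}
\re\big(q^*Z(w)q\big)\ge(\re w)\|q\|^2+\alpha\|\bH^{1/2}q\|^2.
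\end{equation}
In particular $Z(w)$ is invertible. The transform of $\bar E(t)$ is the symmetric
matrix $J^\top Z(w)^{-1}J/p$, so every $\bar E(t)$ is symmetric.

\begin{lemma}\label{lem:lower}
Consider a trajectory in $\cC_d$ and any admissible tuning. Let $\|v\|\le1$,
$\|z\|=1$ and $|v^\top z|\ge\eps+\delta$ with $\delta>0$. If
$\|(K_{\rm ave}(t)-U)z\|\le\eps$ for all $t\ge T\ge1$, then
\[
120\,T\,\|X^\top v\|^2\ge\delta^3.
\]
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the span of the trajectory. The subspace $\mathcal S^{2p}$ is
invariant under $\bM$ and has dimension at most $2pN$. The trace of $\bM$ on it is
at most $-\|X\|_F^2=-N$. Each eigenvalue satisfies $\alpha\re\lambda\ge-2$, so
$\alpha\le4p$.

Put $\eta=\|X^\top v\|=\|\bH^{1/2}Jv\|$ and $u(t)=(Jz)^\top\be(t)/p$. Then
$|u(t)|\le\eps$ for $t\ge T$. By \eqref{eq:Z} and \eqref{eq:passive}, the
transform of $u$ satisfies $|\hat u(w)|\le1/\re w$. The vector
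$q=w\hat\be(w)-Jv$ solves $Z(w)q=-\alpha\bH Jv$, so \eqref{eq:passive} gives
\[
(\re w)\|q\|^2\le\alpha\eta\|\bH^{1/2}q\|-\alpha\|\bH^{1/2}q\|^2
\le\alpha\eta^2/4\le p\eta^2.
\]
Consequently
\begin{equation}\label{eq:abel}
|w\hat u(w)-v^\top z|\le\eta/\sqrt w\qquad(w>0).
\end{equation}

It remains to control the first $T$ iterates, on which nothing is assumed. Let
$P(w)=\sum_{t<T}u(t)(1+w)^{-t-1}$. Since $|\hat u-P|\le\eps/\re w$, we have
$|P|\le2T$ on the line $\re w=1/T$. The function
\[
P(w)\Big(\frac{1+w}{1+2/T-w}\Big)^T
\]
is analytic for $\re w\le1/T$, vanishes at infinity, and has modulus $|P|$ on that
line. By the maximum principle, $|P(w)|\le2e^2T\le15T$ for $0<w\le1/T$. With
\eqref{eq:abel} this gives
\[
\eps+\delta\le\eta/\sqrt w+15Tw+\eps.
\]
The choice $w=\delta/(30T)$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:upper}
The tuning \eqref{eq:tuning} is admissible for every trajectory in $\cC_d$. With
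$\theta_t=9p^2/\sqrt t$, it gives, for all $i$ and $t\ge2$,
\begin{align*}
\|(K_i(t)-U)X\|&\le2\sqrt N\theta_t,&\|K_i(t)-U\|&\le1+\theta_t,\\
\|K_i(t)-K_{\rm ave}(t)\|&\le\theta_t,&
\|K_i(t)\|&\le1+3\theta_{\lfloor t/2\rfloor}.
\end{align*}
\end{lemma}

\begin{proof}
Put $H_0=\bH/N$, $L_0=p^2\bL$ and $a=1/(10p^3)$. Then $0\preceq H_0\preceq I$ and
$4\Pi\preceq L_0\preceq p^3I$. Let $\bu=k_P\br+\Pi\be$ and $\xi=(\be,\bu)$. On
$\C^{np}\times\operatorname{range}\Pi$, the system \eqref{eq:err} reads
$\xi^+=(I-a\cA)\xi$, where
\[
\cA\xi=\big((H_0+L_0-\Pi)\be+\bu,\ \Pi H_0\be-\Pi\be+\bu\big).
\]
Define $Q(\xi)=\be^*(H_0+L_0)\be+\|\bu\|^2$. We have
\[
\xi^*\cA\xi=\be^*(H_0+L_0-\Pi)\be+\|\bu\|^2+\bu^*H_0\be+(\be^*\bu-\bu^*\be).
\]
Use $|\bu^*H_0\be|\le\frac12(\|\bu\|^2+\be^*H_0\be)$,
$\|\Pi\be\|^2\le\frac14\be^*L_0\be$ and $\bu=\Pi\bu$ to obtain
\begin{equation}\label{eq:sector}
\tfrac12Q\le\re\xi^*\cA\xi\le\tfrac32Q\le2p^3\|\xi\|^2,\qquad
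|\im\xi^*\cA\xi|\le Q.
\end{equation}
By the Cauchy--Schwarz inequality, the two components of $\cA\xi$ have squared
norms at most $(p^3+2)Q$ and $\frac94Q$. Thus $\|\cA\xi\|^2\le2p^3Q$, and
$I-a\cA$ is a contraction.

By \eqref{eq:sector}, each $\lambda$ in the numerical range of $\cA$ satisfies
$|\lambda|\le\sqrt5\re\lambda$ and $|1-a\lambda|^2\le1-a\re\lambda$. An
eigenvector of $\bM^\top$ with nonzero eigenvalue has
$\br\in\operatorname{range}\Pi$. The nonzero eigenvalues of $\alpha\bM$ are
therefore eigenvalues of $-a\cA$, which proves admissibility.

\citet{CP} showed that $\|g(\cA)\|$ is at most $1+\sqrt2$ times the maximum of a
polynomial $|g|$ on the numerical range. It follows that
\[
\|\cA(I-a\cA)^t\|\le(1+\sqrt2)\sup_{x\ge0}\sqrt5\,xe^{-atx/2}\le\frac4{at}.
\]
For $\|v\|=1$ we have $\|\xi(0)\|^2=p$, and so
$Q(\xi(t))\le8p/(at)\le\theta_t^2$. Together with contractivity this yields
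\[
\|\bar E\|\le1,\qquad\|E_i-\bar E\|\le\theta_t/2,\qquad
\|X^\top\bar Ev\|=\|\bH^{1/2}(\be-\Pi\be)\|\le\tfrac32\sqrt N\theta_t.
\]
The first three estimates follow, since $\|X\|\le\sqrt N$.

Finally, $\xi(t)$ is within $\theta_t$ of $(J\bar E(t)v,0)$. Applying $t$ more
steps gives $\|\bar E(2t)-\bar E(t)^2\|\le\theta_t$. One further step moves $\xi$
by $a\|\cA\xi\|\le\theta_t$. Since $\bar E(t)$ is a symmetric contraction,
$\|I-\bar E(t)^2\|\le1$. The last estimate now follows from
$\|K_i\|=\|I-E_i\|$.
\end{proof}

In particular, if $\|z_k-Xc\|\le\eps'\le1$ and $\|c\|\le B$ with $B\ge1$, then
\begin{equation}\label{eq:forecast}
\|K_i(t)z_k-z_{k+1}\|\le\eps'+27N^{5/2}B/\sqrt t.
\end{equation}

The next lemma is Pick's classical estimate for bounded univalent functions,
applied to a function built from a polynomial. See \citet{Dubinin} for this
method of proving polynomial inequalities.

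\begin{lemma}\label{lem:pick}
Let $A$ be a polynomial of degree at most $N$ with $|A|\ge1$ on the closed unit
disk. Write $|A(0)|=\gamma^N$ and $\max_\T|A|=e^{N\beta}$. Then
$\gamma\ge\cosh\beta$, and for $|\zeta|=e^{-2\tau}<1$,
\[
\log|A(\zeta)|\ge N\big(\arsinh(\gamma\sinh\tau)-\tau\big).
\]
\end{lemma}

\begin{proof}
The function $F(\zeta)=\zeta A(\zeta)^{-2/N}$ maps the open disk into itself, and
$|F'(0)|=\gamma^{-2}$. The zeros $\zeta_l$ of $A$ lie outside the disk, so
\[
\re\frac{\zeta F'}F=1-\frac2N\sum_l\re\frac\zeta{\zeta-\zeta_l}>0.
\]
Hence $F$ is starlike and univalent \citep[Chapter~2]{Duren}. For $|\omega|=1$ the
function $F/(1-\omega F)^2$ is also univalent, and Koebe's growth theorem gives
\[
\frac{|\zeta|}{(1+|\zeta|)^2}\le\frac{\gamma^2|F(\zeta)|}{|1-\omega F(\zeta)|^2}
\le\frac{|\zeta|}{(1-|\zeta|)^2}.
\]
Write $|F(\zeta)|=e^{-2x}$, so that $x=\tau+N^{-1}\log|A(\zeta)|$. Taking
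$\omega F(\zeta)<0$ in the left inequality gives $\cosh x\le\gamma\cosh\tau$, and
$\tau\to0$ proves the first claim. Taking $\omega F(\zeta)>0$ in the right
inequality gives $\sinh x\ge\gamma\sinh\tau$, which is the second.
\end{proof}

\begin{lemma}\label{lem:predict}
Consider a trajectory in $\cC_{N-s}$. Let $\beta>0$ and
\[
\gamma_*=\max\big\{\cosh\beta,\ e^{\beta(s+1)/(N+1)}\big\}.
\]
There are vectors $c_k\in\R^N$, $k\ge N$, with $\|c_k\|\le e^{N\beta}$ such that:
\begin{enumerate}
\item[(a)] $\|z_N-Xc_N\|\le\gamma_*^{-N}$;
\item[(b)] if $h\le N$, $0<\sigma\le1$ and $\gamma_*\ge1+2(1+\sigma)h/N$, then
\[
\|z_k-Xc_k\|\le\sqrt h\,e^{-h\sigma^{3/2}/7}\qquad(N\le k<N+h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma\subset\T$ be the spectrum of $U^{-1}$ on the span of the trajectory.
It has at most $N-s$ points. Choose polynomials $q_0,\dots,q_s$ of degree at most
$N$ that are orthonormal on $\T$ and vanish on $\Sigma$. The sum $\sum_l|q_l|^2$
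has mean $s+1$ and is at most $N+1$ on $\T$. (This use of the Christoffel function
follows \citet{Ostrovskii}.) Dividing the sum by its maximum gives a trigonometric
polynomial $\kappa$ with values in $[0,1]$ and mean at least $(s+1)/(N+1)$.

By the Fej\'er--Riesz theorem there is a polynomial $A$ of degree at most $N$,
without zeros in the closed disk, such that
\[
|A|^2=1+(e^{2N\beta}-1)\kappa\quad\text{on }\T.
\]
Thus $|A|=1$ on $\Sigma$, $|A|\ge1$ on the disk, and $\max_\T|A|=e^{N\beta}$. By
concavity, $\log|A|\ge N\beta\kappa$ on $\T$. The mean value property and
Lemma~\ref{lem:pick} now give $|A(0)|\ge\gamma_*^N$.

Expand $1/A=\sum_lg_l\zeta^l$, and note that $\sum_l|g_l|^2\le1$. For $k=N+j-1$,
\[
P(\zeta):=A(\zeta)\sum_{l<j}g_l\zeta^l=1+\sum_{l=j}^kP_l\zeta^l.
\]
The coefficient vector of $P$ has norm at most $e^{N\beta}$, and
$P(U^{-1})z_k=z_k+\sum_lP_lz_{k-l}$ with $0\le k-l<N$. Since $U$ is normal, this
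vector has norm at most $\max_\Sigma|P|$. Taking real parts, we obtain $c_k$ with
\[
\|c_k\|\le e^{N\beta},\qquad\|z_k-Xc_k\|\le\sum_{l<j}|g_l|.
\]
For $j=1$ this proves (a).

For (b), the derivative of $\arsinh(\gamma\sinh\tau)$ with respect to $\gamma$ is
at least $\tau/\sqrt{1+25\tau^2}$ on $1\le\gamma\le5$. Take $\tau=\sqrt\sigma/5$
and integrate from $1$ to $1+2(1+\sigma)h/N\le5$. Lemma~\ref{lem:pick} then gives
$\log|A|\ge2h\tau\sqrt{1+\sigma}$ on $|\zeta|=e^{-2\tau}$. By Parseval's identity
on that circle,
\[
\sum_{l<h}|g_l|\le\sqrt h\exp\big(-2h\tau(\sqrt{1+\sigma}-1)\big)
\le\sqrt h\,e^{-h\sigma^{3/2}/7},
\]
where we used $\sqrt{1+\sigma}-1\ge(\sqrt2-1)\sigma$.
\end{proof}

An \emph{$(\eta,\eps_1)$-witness} for $(N,d,h)$ is a trajectory in $\cC_d$
together with a vector $v$ such that
\[
\|v\|\le1,\qquad\|X^\top v\|\le\eta,\qquad|v^\top z_{N+h-1}|\ge\eps_1,
\]
and such that $v$ and $z_0$ lie in one $U$-invariant subspace of dimension at most
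$d$. By Lemma~\ref{lem:lower}, a witness with $\eps_1>\eps$ implies
\begin{equation}\label{eq:witness}
T_\eps(N,d,h)\ge\frac{(\eps_1-\eps)^3}{120\,\eta^2}.
\end{equation}

\begin{lemma}\label{lem:realize}
Let $y_k=\sum_ja_j\lambda_j^k$, where $\sum_j|a_j|\le1$ and the $\lambda_j$ form a
conjugation-invariant set of at most $d$ points of $\T$. If $|y_k|\le\eta_0$ for
$0\le k<N$ and $|y_{N+h-1}|\ge\eps_1>0$, then there is a
$(\sqrt N\eta_0,\eps_1)$-witness for $(N,d,h)$.
\end{lemma}

\begin{proof}
Multiply $y$ by a unimodular constant so that $y_{N+h-1}>0$. Grouping conjugate
nodes gives $\re y_k=\sum_lr_l\cos(k\vartheta_l+\varphi_l)$, with $r_l\ge0$ and
$0<r:=\sum_lr_l\le1$. Let $U$ be the direct sum of the planar rotations by
$\vartheta_l$, with one-dimensional blocks for the nodes $\pm1$, padded with the
identity. In block $l$, give $z_0$ the length $\sqrt{r_l/r}$ and $v$ the length
$\sqrt{r_lr}$, at relative angle $\varphi_l$. Then $\|z_0\|=1$, $\|v\|=r$ and
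$v^\top z_k=\re y_k$.
\end{proof}

The nodes in the next lemma are Chebyshev nodes of a circular arc. They are
familiar from the Geronimus polynomials, whose reflection coefficients are
constant \citep{Simon}.

\begin{lemma}\label{lem:hard}
\begin{enumerate}
\item[(a)] Let $\eps_1\in(0,1)$, and let $\Lambda_1>1/\eps_1$ be as in
\eqref{eq:explicit}. There is a $(\sqrt N/\Lambda_1,\ \eps_1-1/\Lambda_1)$-witness
for $(N,N,1)$.
\item[(b)] As $h\to\infty$, uniformly in $N\ge h$, there is a
$(\Lambda(N,h)^{-1+o(1)},\ 1-o(1))$-witness for $(N,N,h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\cosh\beta$ with $\beta>0$. For $|\psi|<\pi/2$ define
\[
\phi=\arcsin(\gamma^{-1}\sin\psi),\qquad\xi=\sinh\beta\tan\phi.
\]
A direct calculation gives $\cos^2\psi/\cos^2\phi=1-\xi^2$. Let $\phi_j,\xi_j$ be
the values at $\psi_j=\frac\pi2-\frac{j\pi}{N+1}$, for $1\le j\le N$. For a
polynomial $r$ with $0\le r\le1$ on $[-1,1]$, consider
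\[
F_k(\phi)=\frac{r(\sinh\beta\tan\phi)\,e^{\ii(2k-N+1)\phi}}
{\cos\phi\ \mathsf U_N(\gamma\sin\phi)}.
\]
This meromorphic function has period $\pi$. Modulo $\pi$, its poles lie among the
$\phi_j$ and $\pi/2$. Since
$\mathsf U_N'(\sin\psi_j)=(-1)^{j+1}(N+1)/\cos^2\psi_j$, the residues at the
$\phi_j$ add up to
\begin{equation}\label{eq:y}
y_k=\frac1{\gamma(N+1)}\sum_{j=1}^N(-1)^{j+1}w_je^{\ii(2k-N+1)\phi_j},
\qquad w_j=(1-\xi_j^2)r(\xi_j)\in[0,1].
\end{equation}
This is an exponential sum with the $N$ conjugation-invariant nodes
$e^{2\ii\phi_j}$. For $0\le k<N$, the function $F_k$ tends to zero as
$|\im\phi|\to\infty$. Its residues in a period strip then sum to zero, so
\begin{equation}\label{eq:res}
y_k=-\Res_{\pi/2}F_k\qquad(0\le k<N).
\end{equation}
We shall also use $\mathsf U_N(\cosh b)\ge e^{Nb}$ for $b\ge0$.

\emph{Part (a).} Take $r=1$ and $\gamma^{-N}=\eps_1$. Since
$\cosh\beta\le e^{\beta^2/2}$, we have $e^{N\beta}\ge\Lambda_1$. For every $k$ the
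residue at $\pi/2$ has modulus $1/\mathsf U_N(\gamma)\le1/\Lambda_1$. The function
$F_N$ tends to zero as $\im\phi\to+\infty$, and to a constant of modulus
$2\gamma^{-N}$ as $\im\phi\to-\infty$. The sum of all its residues in a period
strip therefore has modulus $\gamma^{-N}$, which gives
$|y_N|\ge\eps_1-1/\Lambda_1$. Apply Lemma~\ref{lem:realize}.

\emph{Part (b).} Take $\gamma=(N+2h-1)/(N+1)<3$, so that $\beta^2\asymp h/N$. By
concavity of $\arcosh$, $N\beta=(1-o(1))\log\Lambda(N,h)$. Let $\omega=h^{-2/5}$,
let $m$ be the least odd integer with $m\ge1/(\omega\beta)$, and put
\[
r(\xi)=\Big(\frac{\mathsf T_m(\xi)}{m\xi}\Big)^2.
\]
Since $|\mathsf T_m(\sin u)|=|\sin mu|$, we have
$0\le r\le\min\{1,(m\xi)^{-2}\}$ on $[-1,1]$, and $r\ge4/\pi^2$ for
$|\xi|\le1/m$. Moreover, $|\xi|\ge c\beta|\psi|$ for all $\psi$, and
$|\xi|\le C\beta|\psi|$ for $|\psi|\le1$. Hence $w_j\le C\omega^2/\psi_j^2$, and
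$w_j\ge c$ when $|\psi_j|\le c\omega$. The spacing of the $\psi_j$ is $o(\omega)$,
so
\begin{equation}\label{eq:mass}
W:=\sum_jw_j\ge cN\omega,\qquad
\sum_{|\psi_j|>h^{-7/20}}w_j\le CN\omega^2h^{7/20}\le Ch^{-1/20}W.
\end{equation}
Rescale $y$ to $\tilde y=\gamma(N+1)y/W$. Its coefficients have moduli that sum
to one.

For $k=N+h-1$ we have $2k-N+1=\gamma(N+1)$. Up to a common constant, the $j$th
term of \eqref{eq:y} then has phase $(N+1)(\gamma\phi_j-\psi_j)$. Now
\[
\Big|\frac{d}{d\psi}(\gamma\phi-\psi)\Big|=1-\sqrt{1-\xi^2}\le C\beta^2\psi^2
\qquad(|\psi|\le1).
\]
For $|\psi_j|\le h^{-7/20}$ the phase is thus at most
$Ch|\psi_j|^3\le Ch^{-1/20}$ in modulus. With \eqref{eq:mass}, this proves
$|\tilde y_{N+h-1}|\ge1-Ch^{-1/20}$.

To estimate \eqref{eq:res}, write $\phi=\pi/2+u$ with $|u|\le\beta/\sqrt h$. For
large $h$ we have $|\gamma\cos u-\gamma|\le6(\gamma-1)/h$. All zeros of
$\mathsf U_N$ lie in $(-1,1)$, so comparing factors and using concavity gives
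\[
|\mathsf U_N(\gamma\cos u)|\ge\mathsf U_N\big(1+(1-6/h)(\gamma-1)\big)
\ge e^{(1-6/h)N\beta}.
\]
In particular this disk contains no pole other than $\pi/2$. On its boundary,
$|\cos\phi|\ge|u|/2$, the exponential factor of $F_k$ is at most
$e^{N\beta/\sqrt h}$ in modulus, and $|\sinh\beta\tan\phi|\le C\sqrt h$. The
Bernstein--Walsh inequality gives $|r(\xi)|\le(2|\xi|+1)^{2m}$ for complex $\xi$.
Integration over the boundary yields
\[
|\tilde y_k|\le\frac C\omega\,(C\sqrt h)^{2m}
\exp\big(-N\beta(1-6/h-h^{-1/2})\big)\qquad(0\le k<N).
\]
Here $m/(N\beta)\asymp h^{-3/5}$ and $\log N=o(N\beta)$. Therefore
$\sqrt N|\tilde y_k|\le e^{-(1-o(1))N\beta}$, and Lemma~\ref{lem:realize}
completes the proof.
\end{proof}

\begin{lemma}\label{lem:hard2}
Let $0\le s\le N/2$, $1\le h\le N/100$, $0<c_0\le1/100$ and $D=s+\sqrt{Nh}$. There
is an integer $\ell\ge0.6\,c_0Nh/D-1$ with the following property. If
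$\eps_1:=1-C_0c_0^{1/3}-1.01^{-\ell}$ is positive, then there is a
$(\sqrt N\,1.01^{-\ell},\eps_1)$-witness for $(N,N-s,h)$. Here $C_0$ is an
absolute constant.
\end{lemma}

\begin{proof}
We construct a sum that vanishes at $N$ consecutive times and then delete nodes
that carry little weight. Since $D\le0.6N$, the even integer
$m=2\lfloor0.6N/D\rfloor$ satisfies $m\ge2$ and $0.6N/D\le m\le1.2N/D$. Put
$\ell=\lfloor c_0hm\rfloor$ and
\[
q(\zeta)=\frac1m\Big(1+2\sum_{l=1}^{m-1}\Big(1-\frac lm\Big)(-\zeta)^l\Big)
=\frac{1-\zeta}{m(1+\zeta)}+\frac{2\zeta(1-\zeta^m)}{m^2(1+\zeta)^2}.
\]
On $\T$ these two expressions give
\begin{equation}\label{eq:q}
\re q(-e^{\ii u})=\Big(\frac{\sin(mu/2)}{m\sin(u/2)}\Big)^2,\qquad
|q(\zeta)|\le\frac{4|1-\zeta|}{m|1+\zeta|^2}.
\end{equation}
Thus $\re q\ge0$ on the closed disk. There the real polynomial $A=(1+q)^\ell$
satisfies $|A|\ge1$ and $|1/A-1|\le\min\{2,\ell|q|\}$. Its degree is at most
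$\ell m\le0.015N$.

Let $M=N+2h-1$ and $b(\zeta)=\zeta^MA(1/\zeta)/A(\zeta)$. This is a Blaschke
product of degree $M$, with a zero of order at least $0.98N\ge h$ at the origin.
For $0<\rho<1$, the function
\[
\sum_{l\in\mathbb Z}\rho^{|l|}b^l=\frac{1-\rho^2}{|1-\rho b|^2}
\]
is a probability density on $\T$. Let $\mu$ be a weak limit point as $\rho\to1$.
It is the measure of \citet{Clark}. It is supported on the $M$ solutions of $b=1$,
which form a conjugation-invariant set.

Let $\Phi(\zeta)=\sum_{|l|<h}(1-|l|/h)\zeta^l\ge0$ be the Fej\'er kernel. Define
\[
f_k=\zeta^{N+h-1-k}\,\Phi/A,\qquad y_k=\int f_k\,d\mu.
\]
The order of the zero of $b$ gives $\int_\T\Phi b^l=0$ for $l\ne0$, and hence
$\int\Phi\,d\mu=1$. The coefficients of $y$ therefore have moduli that sum to at
most one.

For $0\le k\le N+h-1$, the exponents of the Laurent polynomial
$\zeta^{N+h-1-k}\Phi$ lie in $[1-h,M-1]$. If $l\ge1$, then $f_kb^l$ is analytic in
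the disk and vanishes at zero. If $l\le-1$, the conjugate of $f_kb^l$ on $\T$
extends to such a function, because $b/\bar A=\zeta^M/A$ on $\T$. It follows that
$y_k=\int_\T f_k$. For $k<N$ this mean is zero. For $k=N+h-1$, use \eqref{eq:q},
$\min\{2,x\}\le2x^{1/3}$ and
$\Phi(e^{\ii\vartheta})\le\min\{h,\pi^2/(h\vartheta^2)\}$ for $|\vartheta|\le\pi$
to obtain
\[
|y_{N+h-1}-1|\le2\int_\T\Phi\,
\frac{(4c_0h|1-\zeta|)^{1/3}}{|1+\zeta|^{2/3}}\le C_0c_0^{1/3}.
\]

Consider the arc $\{-e^{\ii u}:|u|\le1.8\pi/m\}$. On it, \eqref{eq:q} gives
$\re q\ge(\sin(0.9\pi)/(0.9\pi))^2>0.01$, so $|A|\ge1.01^\ell$. Deleting the nodes
on this arc changes each $y_k$ by at most $1.01^{-\ell}$ and preserves conjugation
invariance. The argument of $b$ increases along $\T$ at speed at least $0.98N$.
The number of solutions of $b=1$ on the arc is therefore at least
\[
1.8\cdot0.98N/m-1\ge D-1\ge s+2h-1.
\]
At most $N-s$ nodes remain, and Lemma~\ref{lem:realize} applies.
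\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Lemma~\ref{lem:hard}(a) and \eqref{eq:witness} give \eqref{eq:explicit}
whenever that bound is positive. The choice $\eps_1=\eps+2/N$ proves the lower
bound. For the upper bound, let $\eps'=\eps(1-1/N)$ and
$\cosh\beta=(\eps')^{-1/N}$. Then $N\beta=\sqrt{2N\log(1/\eps)}+o(1)$. By
Lemma~\ref{lem:predict}(a) and \eqref{eq:forecast}, the settling time is at most
$CN^7e^{2N\beta}$.

(ii) The lower bound follows from Lemma~\ref{lem:hard}(b) and
\eqref{eq:witness}. For the upper bound put
\[
\sigma_h=\big(7h^{-1}\log(6h^{3/2}/\eps)\big)^{2/3}.
\]
This tends to zero, so $\sigma_h\le1$ for all $h\ge h_0(\eps)$. Choose
$\cosh\beta=1+2(1+\sigma_h)h/N$. By concavity,
$e^{N\beta}\le\Lambda(N,h)^{1+\sigma_h}$. Lemma~\ref{lem:predict}(b) gives
\begin{equation}\label{eq:pred}
\|z_k-Xc_k\|\le\frac\eps{6h},\qquad\|c_k\|\le e^{N\beta}\qquad(N\le k<N+h).
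\end{equation}
By \eqref{eq:forecast} and Lemma~\ref{lem:upper},
\begin{equation}\label{eq:final}
\cE_h(K_i(t))\le\frac\eps{3h},\qquad\|K_i(t)\|\le1+\frac1h
\qquad\text{for all }t\ge CN^7e^{2N\beta}.
\end{equation}
Since $\log N=o(\log\Lambda(N,h))$, this proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surplus}]
The settling time is nondecreasing in $h$. Changing $h$ by a bounded factor
changes $Nh/(s+\sqrt{Nh})$ by a bounded factor. For large $N$ we may therefore
assume $h\ge h_0(\eps)$ in the upper bound and $h\le N/100$ in the lower bound.

For the upper bound take
\[
\beta=\min\Big\{\arcosh\Big(1+\frac{4h}N\Big),\ \frac{4h(N+1)}{N(s+1)}\Big\}.
\]
Then $\gamma_*\ge1+4h/N$, so \eqref{eq:pred} and \eqref{eq:final} hold again. It
remains to note that $N\beta\le\min\{\sqrt{8Nh},\,8Nh/(s+1)\}$.

For the lower bound apply Lemma~\ref{lem:hard2}, with $c_0$ so small that
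$C_0c_0^{1/3}\le(1-\eps)/4$. If $1.01^{-\ell}\le(1-\eps)/4$, then
\eqref{eq:witness} gives $T_\eps\ge c\,1.01^{2\ell}/N$, as required. Otherwise
$Nh/D=O(1)$, and the claim follows from $T_\eps\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rollout}]
The errors $\Delta_j=K^jz_N-z_{N+j}$ satisfy $\Delta_0=0$ and
$\Delta_{j+1}=K\Delta_j+(K-U)z_{N+j}$. Hence
\[
\cE_h(K)\le(1+\|K\|)\cF_h(K),\qquad
\cF_h(K)\le h\max\{1,\|K\|\}^h\cE_h(K).
\]
By the first inequality, the new criterion implies $\cE_h\le3\eps<1$, so the lower
bounds apply. By the second, \eqref{eq:final} implies the new criterion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
Write $\Lambda=\Lambda(N,h)$. We use \eqref{eq:pred} with
$B=e^{N\beta}=\Lambda^{1+o(1)}$. We also use the witness of
Lemma~\ref{lem:hard}(b), with $v$ rescaled to unit length. Put $z=z_{N+h-1}$ and
$\eta=\|X^\top v\|\le\Lambda^{-1+o(1)}$. Since $z$ lies in the range of $X$, we
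have $\eta>0$.

(i) For $|x|\le1$, the matrix $X_x=(I-vv^\top)X+(x/\eta)vv^\top X$ has norm at most
$2\sqrt N$. For a bounded method of order $t$, the polynomial
$g(x)=v^\top X_x\cP(X_x)z$ has degree at most $2t$, vanishes at zero, and is
bounded by $2$ on $[-1,1]$. Bernstein's inequality $|g'(x)|\le4t/\sqrt{1-x^2}$
gives $|g(\eta)|\le2\pi t\eta$. As $X_\eta=X$,
\[
\eps\ge\|Kz-Uz\|=\|X\cP(X)z-z\|\ge1-o(1)-2\pi t\eta.
\]
This proves $t\ge\Lambda^{1-o(1)}$.

Conversely, define a polynomial $r$ of degree $t$ by
\[
r(4Nx^2)=\frac{(-1)^t\,\mathsf T_{2t+1}(x)}{(2t+1)x}.
\]
Then $r(0)=1$ and $|r|\le1$ on $[0,4N]$. Write $1-r(x)=xq(x)$ and put
$\cP(X)=X^\top q(XX^\top)$. This standard Chebyshev scheme is a bounded method of
order $t$, and $\|r(XX^\top)X\|\le\sqrt N/t$. Its error is at most
$\eps/(6h)+\sqrt NB/t$, so order $\Lambda^{1+o(1)}$ suffices.

(ii) Let $U'=U(I-2vv^\top)$ and $z_k'=(U')^kz_0$. This trajectory belongs to
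$\cC_N$, because $U'$ preserves the invariant subspace that contains $v$ and
$z_0$. The differences $\Delta_k=z_k'-z_k$ satisfy
\[
\Delta_{k+1}=U'\Delta_k-2(v^\top z_k)Uv.
\]
Hence $\|\Delta_k\|\le2\sqrt N\eta$ for $k\le N$, whereas
$\|\Delta_{N+h-1}\|+\|\Delta_{N+h}\|\ge2-o(1)$. If $\nu\ge2\sqrt N\eta$, the two
trajectories can produce the same observations. Every rule then errs by at least
$\frac12-o(1)$ on one of them.

Conversely, let the rule select any trajectory $z'\in\cC_N$ consistent with the
observations and return its continuation. Let $U'$ be its matrix. We have
$\|z_k'-z_k\|\le2\nu$ for $k\le N$, and so $\|(U'-U)X\|\le4\sqrt N\nu$. By
\eqref{eq:pred}, $\cE_h(U')\le\eps/(3h)+4\sqrt N\nu B$. Since $U'$ is orthogonal,
each forecast error is at most $2\nu+\eps/3+4h\sqrt N\nu B$. This is at most
$\eps$ for some $\nu=\Lambda^{-1-o(1)}$.
\end{proof}

\end{document}
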